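# SHARP LIMITS OF EXISTENCE FOR CONTROL PROBLEMS ON TIME SCALES: SUPERLINEAR GROWTH, DIFFUSION AND DIMENSION 1/2

Claude

*Autonomous unpublished manuscript*

Abstract. *Zhan, Wei, Li and Xu proved existence of trajectories and optimal controls for the scalar system $y^\Delta+py^\sigma=f(t,y)+mu$ on a compact time scale, assuming linear growth of $f$ and a feasible terminal constraint. We find the limits of two extensions. First, for locally Lipschitz $f$ of growth $|y|g(\log|y|)$, with $g$ nondecreasing and doubling, we characterize the time scales on which trajectories always exist. On an Ahlfors regular time scale of dimension $d\in(0,1)$ the condition is $\int^\infty g^{-d}=\infty$. Second, we replace $p$ by the Dirichlet Laplacian, take $f=0$, and let the control act on an open set. The zero state is reachable for all smooth bounded domains, control regions and initial states if and only if $z^\Delta=\varepsilon z\log^2z$ has an exploding solution for every $\varepsilon>0$. On regular time scales this means $d>1/2$. Approximate controllability from a non-dense region holds if and only if the time scale has positive measure or the square roots of its gap lengths have infinite sum. For consecutive gaps $1,1/4,1/9,\dots$, a rod controlled on an end segment has critical uncontrolled length $2\log(1+\sqrt2)$.*

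**Keywords:** Time scales, Global existence, Terminal constraints, Optimal control, Null controllability

## 1. Introduction

A seasonal population changes continuously for part of the year and by a jump between generations. Calculus on time scales [1, 2] describes both phases by one equation. Before such a population can be controlled optimally, its trajectory must exist up to the final time, and the target must be reachable. If the population also diffuses and only part of its habitat can be treated, the second requirement depends on the fine structure of the time scale.

Let $\mathbb T$ be a compact time scale with $a=\min\mathbb T<b=\max\mathbb T$. Zhan, Wei, Li and Xu [3] considered
$$y^\Delta+p(t)y^\sigma=f(t,y)+m(t)u(t),\qquad y(a)=y_0. \tag{1}$$
Here $p$ is regressive and rd-continuous on $\mathbb T$, $m\in L^2_{\mathbb T}$, and admissible controls are measurable with values in a compact interval $\mathcal U$. Their hypothesis [HF] makes $f$ measurable in $t$, globally Lipschitz in $y$ and of linear growth. Under it, (1) has a unique solution in $W^{1,2}_{\mathbb T}$ [3, Corollary 3.1]. They then obtain optimal controls for costs convex in $u$, provided the terminal constraint is feasible [3, Theorem 4.1].

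On an interval, the limit of admissible growth is given by Wintner's condition [4]. On time scales, maximal solutions are treated in [5], but we know of no sharp growth condition. Theorem 3.1 supplies one.

The term $py^\sigma$ is implicit, so $p$ can be replaced by a diffusion operator. Let $\Omega\subset\mathbb R^N$ be a smooth bounded connected open set, and let $\omega\subset\Omega$ be open and nonempty. Let $A$ be minus the Dirichlet Laplacian on $H=L^2(\Omega)$, and consider
$$y^\Delta+Ay^\sigma=\chi_\omega u,\qquad y(a)=y_0\in H. \tag{2}$$

On an interval, (2) is null controllable: every $y_0$ can be steered to $y(b)=0$ [6, 7]. On a finite uniform grid it is the implicit Euler scheme, which Zheng [8] showed to be neither null nor approximately controllable in general. Positive results for that scheme filter high frequencies or allow a terminal error [8, 9, 10]. Controls on measurable sets [11] and sampled controls [12] have been studied for states that still evolve in continuous time. Heat equations on time scales appear in [13], and their approximate controllability is studied by semigroup methods in [14]. To our knowledge, the time scales on which (2) is controllable have not been characterized, and no null controllable example of measure zero was known for non-dense $\omega$.

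Theorems 4.1 and 4.2 give the characterizations, and Theorem 4.3 computes an exact threshold. The positive part of Theorem 4.1 adapts the Lebeau–Robbiano method in the telescoping form of [11, 15]. The main new step is the converse, a lower bound which turns any null control into an exploding scalar solution. It uses finite propagation speed as in [16]. Theorem 4.3 uses the idea, from [17], of writing waves in terms of heat solutions.

As the counterpart of [3, Example 4.2] we take the following problem.

**Problem (Q).** Minimize $\int_{[a,b)_{\mathbb T}}(\|y\|^2+\|u\|^2)\Delta t$ subject to (2), $\|u(t)\|\le1$ and $y(b)=0$.

## 2. Preliminaries

As in [3], $\sigma$ and $\rho$ are the jump operators and $\mu(t)=\sigma(t)-t$. Lebesgue measure is denoted by $|\cdot|$. The $\Delta$-measure is Lebesgue measure on $\mathbb T$ plus an atom $\mu(t)$ at each right-scattered point. We write $\int_s^t$ for the integral over $[s,t)_{\mathbb T}$.

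For $s\le t$ in $\mathbb T$ and $\lambda\ge0$, the exponential function is
$$e_\lambda(t,s)=e^{\lambda|[s,t]_{\mathbb T}|}\prod_{\tau\in[s,t)_{\mathbb T}}(1+\lambda\mu(\tau)). \tag{3}$$
It is continuous, nondecreasing in $\lambda$, and multiplicative over adjacent intervals. It lies between $1+\lambda(t-s)$ and $e^{\lambda(t-s)}$.

**Lemma 2.1.** [2] ***(Gronwall inequality)*** *Let $W$ be continuous, $c\in\mathbb R$ and $\lambda\ge0$.*

*(a) If $W(t)\le c+\lambda\int_s^tW\Delta\tau$ for all $t\in[s,t_1]_{\mathbb T}$, then $W(t)\le c\,e_\lambda(t,s)$ there.*

*(b) If $W(s)\le c+\lambda\int_s^tW^\sigma\Delta\tau$ for all $s\le t$, then $W(s)\le c\,e_\lambda(t,s)$.*

Part (b) is part (a) on $-\mathbb T$.

Let $\mathcal G$ be the class of locally Lipschitz nondecreasing functions $g:[1,\infty)\to(0,\infty)$ with $g(2\xi)\le Dg(\xi)$ for some $D$. For such $g$,
$$\log\big(1+(b-a)g(2^j)\big)=O(j). \tag{4}$$

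**Definition 2.1.** *A $(g,L)$-chain is an increasing sequence $(t_j)_{j\ge j_0}$ in $\mathbb T$ such that*
$$\log e_{g(2^j)}(t_{j+1},t_j)\ge L2^j\qquad\text{for all }j\ge j_0.$$
*The index $\Lambda(\mathbb T)\in[0,\infty]$ is the supremum of the $L>0$ for which a chain exists with $g(\xi)=\xi^2$. It is $0$ if there is no such $L$.*

For $0<d<1$, call $\mathbb T$ *$d$-regular* if it carries a probability measure $\nu$ such that, for some $c$ and all $t\in\mathbb T$,
$$\nu([t-r,t+r])\le cr^d\quad(r>0),\qquad \nu([t-r,t+r])\ge r^d/c\quad(0<r\le b-a). \tag{5}$$

**Lemma 2.2.** *Let $\mathbb T$ be $d$-regular, $g\in\mathcal G$ and $L>0$. A $(g,L)$-chain exists if and only if $\int_1^\infty g^{-d}\,d\xi<\infty$. The "if" part needs only the first inequality in (5).*

**Proof:** The integral converges exactly when $\sum2^jg(2^j)^{-d}$ does.

Suppose that a maximal $1/\lambda$-separated subset of $[s,t]_{\mathbb T}$ has $n+1$ points. Then $e_\lambda(t,s)\ge2^n$ and $\nu([s,t])\le(n+1)c\lambda^{-d}$. Hence
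$$\log e_\lambda(t,s)\ge c_1\lambda^d\nu([s,t])-1. \tag{6}$$
The function $t\mapsto\nu([a,t])$ maps $\mathbb T$ onto $[0,1]$. So if the series converges and $j_0$ is large, we can choose $t_j$ with $\nu([t_j,t_{j+1}])=(L2^j+1)/(c_1g(2^j)^d)$. By (6) they form a chain.

Conversely, let $n(r)$ count the gaps in $[s,t]$ longer than $r$. The intervals of radius $r/2$ about their left endpoints are disjoint, and all but the first lie in $[s,t]$. Thus $n(r)\le1+c(2/r)^d\nu([s,t])$. Since (5) implies $|\mathbb T|=0$,
$$\log e_\lambda(t,s)=\int_0^{b-a}\frac{\lambda n(r)}{1+\lambda r}\,dr\le\log(1+\lambda(b-a))+c_2\lambda^d\nu([s,t]). \tag{7}$$
For a chain, (4) and (7) give $2^jg(2^j)^{-d}\le(2c_2/L)\,\nu([t_j,t_{j+1}])$ for large $j$. The right side is summable. ∎

We also need three classical results.

**Lemma 2.3.** *(a) (Spectral inequality [6], [11, Theorem 3].) Let $\Pi_\xi$ be the spectral projection of $A$ for $[0,\xi^2]$. There are $C_0,K>0$, depending on $\Omega$ and $\omega$, such that*
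$$\|\Pi_\xi v\|\le C_0e^{K\xi}\|\chi_\omega\Pi_\xi v\|\qquad(v\in H,\ \xi>0).$$

*(b) (Denjoy–Carleman [18, Section 1.3].) Let $\mu_1\ge\mu_2\ge\dots>0$ and $\sum\sqrt{\mu_k}=\infty$. If $F\in C^\infty(\mathbb R)$ satisfies $\sup|F^{(k)}|\le C(\mu_1\cdots\mu_k)^{-1/2}$ and $F^{(k)}(0)=0$ for all $k\ge0$, then $F=0$.*

*(c) (Carlson [19, Section 9.2].) Let $0<c<c'$. An entire function of exponential type which is $O(e^{c|\zeta|})$ on the imaginary axis and vanishes at $k\pi/c'$ for $k=0,1,\dots$ is zero.*

## 3. Existence and Explosion of the Solution for a Control System

For $g\in\mathcal G$ we replace [HF] by the following hypothesis.

**[HG]** The function $f$ is $\Delta$-measurable in $t$ and locally Lipschitz in $y$, uniformly in $t$. For some $C>0$,
$$|f(t,y)|\le C(e+|y|)\,g(\log(e+|y|)).$$

The model equation is
$$z^\Delta=z\,g(\log z),\qquad z(a)\ge e. \tag{8}$$
Its maximal solution is unique and nondecreasing. It is either defined on all of $\mathbb T$ or unbounded on some $[a,b^*)_{\mathbb T}$ (see [5]). We say that $g$ *explodes on $\mathbb T$* if the second case occurs for some $z(a)$.

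**Lemma 3.1.** *Let $g\in\mathcal G$ and $\kappa>0$, and let $z:[a,b^*)_{\mathbb T}\to(0,\infty)$ be continuous and unbounded. Suppose that, for all large $j$,*
$$z(t)\le z(s)\,e_{g(2^j)}(t,s)\quad\text{whenever }s<t<b^*\text{ and }z\le e^{\kappa2^j}\text{ on }[s,t)_{\mathbb T}. \tag{9}$$
*Then a $(g,L)$-chain exists for every $L<\kappa/2$.*

**Proof:** For large $j$, let $t_j>a$ be the first point where $z\ge e^{\kappa2^{j-1}}$. Then
$$z(t_j)\le\big(1+(b-a)g(2^j)\big)e^{\kappa2^{j-1}}.$$
This follows from continuity if $t_j$ is left-dense, and from (9) with $s=\rho(t_j)$ otherwise. By (4), $t_j<t_{j+1}$ for large $j$. Applying (9) on $[t_j,t_{j+1})_{\mathbb T}$ gives $\log e_{g(2^j)}(t_{j+1},t_j)\ge\kappa2^{j-1}-O(j)$. ∎

**Lemma 3.2.** *Let $g\in\mathcal G$. If a $(g,1)$-chain exists, then $g$ explodes. If $g$ explodes, then a $(g,1/3)$-chain exists.*

**Proof:** Given a $(g,1)$-chain, suppose that (8) has a solution on $\mathbb T$ with $\log z(a)\ge2^{j_0}$. If $\log z(t_j)\ge2^j$, then $z^\Delta\ge g(2^j)z$ from $t_j$ on. Lemma 2.1(a), applied to $-z$, gives $\log z(t_{j+1})\ge2^{j+1}$. By induction $z$ is unbounded, a contradiction.

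Conversely, an unbounded solution satisfies (9) with $\kappa=1$, by Lemma 2.1(a). Lemma 3.1 applies. ∎

**Theorem 3.1.** ***(Sharp growth condition)*** *For $g\in\mathcal G$, the following are equivalent.*

*(i) There is no $C>0$ for which $\mathbb T$ contains a $(Cg,1)$-chain.*

*(ii) For all $p,m,\mathcal U,y_0$, every $f$ satisfying [HG] and every admissible $u$, system (1) has a unique solution in $W^{1,2}_{\mathbb T}$.*

*In that case, for fixed data, the trajectories coincide with those of a system satisfying [HF].*

**Proof:** If (i) fails, take $p=m=0$ and $f=C(e+|y|)g(\log(e+|y|))$. Lemma 3.2, with $z=e+y$, shows that (1) has no solution for some $y_0\ge0$.

Assume (i). Shifting the index by two turns a $(Cg,1/3)$-chain into a $(CD^2g,1)$-chain. So no multiple of $g$ explodes.

The function $p$ is bounded, so $\mu|p|>1/2$ at only finitely many points. By regressivity, $1/(1+\mu p)$ is bounded. Equation (1) reads $(1+\mu p)y^\Delta=-py+f+mu$. Hence $Z=e+|y|$ satisfies
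$$Z(t)\le c_0+C_1\int_a^tZ\,g(\log Z)\,\Delta\tau,$$
where $c_0\ge e$ and $C_1$ do not depend on $u$.

Let $z$ solve (8) for $C_1g$, with $z(a)=c_0+1$. At a first point where $Z\ge z$, monotonicity would give $Z\le z-1$. So $|y|\le R:=z(b)$ throughout.

The truncation $f_R(t,y)=f(t,\max\{-R,\min\{y,R\}\})$ satisfies [HF] and the same growth bound as $f$. The bound $|y|\le R$ therefore holds for both systems, and they have the same solutions. Now apply [3, Corollary 3.1]. ∎

Together with Lemma 2.2 this gives a fractal form of Wintner's condition.

**Corollary 3.1.** *On a $d$-regular time scale, assertion (ii) holds if and only if $\int_1^\infty g^{-d}\,d\xi=\infty$. In particular, growth $|y|\log^\beta|y|$ with $\beta\ge0$ is admissible exactly when $\beta\le1/d$.*

## 4. Main Results

Let $E(t,s)$ be the function $\lambda\mapsto1/e_\lambda(t,s)$ applied to $A$. It is a self-adjoint contraction. For a $\Delta$-integrable control $u$ with values in $H$, the solution of (2) is
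$$y(t)=E(t,a)y_0+\int_a^tE(t,\tau)\chi_\omega u(\tau)\,\Delta\tau. \tag{10}$$
This is the formula of [3, Corollary 3.1] in each eigenspace. For $\psi\in D(A)$, expansion in eigenfunctions gives
$$\langle y(t)-y(s),\psi\rangle=\int_s^t\big(\langle u,\chi_\omega\psi\rangle-\langle y^\sigma,A\psi\rangle\big)\Delta\tau. \tag{11}$$
For $q\in H$, the *adjoint state* $\varphi(t)=E(b,t)q$ is continuous and satisfies
$$\langle y(b),q\rangle=\langle y_0,\varphi(a)\rangle+\int_a^b\langle u,\chi_\omega\varphi\rangle\,\Delta t. \tag{12}$$

Let $\phi_1>0$ be the first eigenfunction of $A$, with eigenvalue $\lambda_1$, and put
$$\delta=\sup_{x\in\Omega}\operatorname{dist}(x,\omega).$$
For $0<\delta_1<\delta$, a *$\delta_1$-test function* is a nonzero $\psi\in C_c^\infty(\Omega)$ with $\psi\ge0$ and $\operatorname{dist}(\operatorname{supp}\psi,\omega)>\delta_1$. Finite propagation speed for the wave equation gives
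$$\chi_\omega\cos(s\sqrt A)\psi=0\qquad(|s|\le\delta_1). \tag{13}$$

**Lemma 4.1.** *Suppose that all adjoint states satisfy*
$$\|\varphi(a)\|\le C\int_a^b\|\chi_\omega\varphi\|\,\Delta t. \tag{14}$$
*Then every $y_0$ can be steered to zero with $\|u(t)\|\le C\|y_0\|$.*

**Proof:** The states reached from $0$ with $\|u(t)\|\le M$ form a convex, weakly compact set. By (12), its support function at $q$ is $M\int_a^b\|\chi_\omega\varphi\|\Delta t$. For $M=C\|y_0\|$ this dominates $\langle-E(b,a)y_0,q\rangle$. So the set contains $-E(b,a)y_0$. ∎

**Lemma 4.2.** ***(Observability)*** *If $\Lambda(\mathbb T)>2K$, then (14) holds for some $C$.*

**Proof:** Choose $\kappa>K$ and a $(\xi^2,L)$-chain with $L>K+\kappa$. Since $t_{j+1}-t_j\ge L2^{-j}$, the set $I_j=[t_j,t_j+4^{-j}]\cap\mathbb T$ lies in $[t_j,t_{j+1})$ for large $j$. Its $\Delta$-measure is at least $4^{-j}$.

For $t\in I_j$ we have $e_{4^j}(t,t_j)\le e$, and therefore
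$$\|(I-\Pi_{2^j})\varphi(t)\|\le e^{1-L2^j}\|\varphi(t_{j+1})\|.$$
Lemma 2.3(a) gives
$$\|\varphi(t_j)\|\le\|\varphi(t)\|\le C_0e^{K2^j}\|\chi_\omega\varphi(t)\|+(1+C_0e^{K2^j})\,e^{1-L2^j}\|\varphi(t_{j+1})\|.$$
Average over $I_j$ and put $n_j=e^{-\kappa2^j}\|\varphi(t_j)\|$. By the choice of $\kappa$ and $L$, there is $j_1$, independent of $q$, such that
$$n_j\le\int_{t_j}^{t_{j+1}}\|\chi_\omega\varphi\|\,\Delta t+n_{j+1}\qquad(j\ge j_1).$$
Sum over $j$, and use $n_j\to0$ and $\|\varphi(a)\|\le\|\varphi(t_{j_1})\|$. ∎

The next lemma limits how fast any control can make the state small away from $\omega$. It holds on every compact time scale.

**Lemma 4.3.** ***(Lower bound)*** *Let $0<r<\delta/(2e)$, let $y_0=\phi_1$, and let $u$ be integrable. There is a continuous $w:\mathbb T\to[0,1]$ such that $w(a)>0$, $w(t)=0$ whenever $y(t)=0$, and*
$$w(s)\le e_{\xi^2}(t,s)\max\{w(t),e^{-r\xi}\}\qquad(s\le t,\ \xi\ge2/r). \tag{15}$$

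**Proof:** Let $\delta_1=2er$, let $\psi$ be a $\delta_1$-test function, and put $v_k(t)=\langle y(t),A^k\psi\rangle$. We first show that, for some $M$,
$$|v_k(t)|\le M(2k)!\,(2/\delta_1)^{2k}\qquad(k\ge0,\ t\in\mathbb T). \tag{16}$$

Let $G_\theta(s)=(4\pi\theta)^{-1/2}e^{-s^2/(4\theta)}$. By the spectral theorem,
$$e^{-\theta A}A^k\psi=(-1)^k\int_{\mathbb R}G_\theta^{(2k)}(s)\cos(s\sqrt A)\psi\,ds.$$
On the circle $|\zeta-s|=|s|/2$ we have $\operatorname{Re}\zeta^2\ge s^2/4$. Cauchy's estimate therefore gives
$$|G_\theta^{(2k)}(s)|\le2(2k)!\,(2/|s|)^{2k}G_{4\theta}(s).$$
With (13) we obtain, uniformly in $\theta>0$,
$$\|\chi_\omega e^{-\theta A}A^k\psi\|\le2(2k)!\,(2/\delta_1)^{2k}\|\psi\|. \tag{17}$$

For $\tau<t$, formula (3) shows that $E(t,\tau)$ is the expectation of $e^{-\Theta A}$, where
$$\Theta=|[\tau,t]_{\mathbb T}|+\sum_{s\in[\tau,t)_{\mathbb T}}\mu(s)X_s$$
and the $X_s$ are independent exponential variables of mean one. So (17) also holds with $E(t,\tau)$ in place of $e^{-\theta A}$. This bounds the contribution of the integral in (10) to $v_k$. The initial state contributes at most $\lambda_1^k\|\phi_1\|\|\psi\|$, and (16) follows.

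Define
$$w_k=\frac{r^{2k}|v_k|}{M(2k)!}\le e^{-2k},\qquad w=\sup_{k\ge0}w_k.$$
Then $w$ is continuous and vanishes where $y$ does. Also $w(a)>0$, because $\langle\phi_1,\psi\rangle>0$.

Since $A^k\psi=0$ on $\omega$, (11) gives $v_k(s)=v_k(t)+\int_s^tv_{k+1}^\sigma\Delta\tau$. Hence
$$w_k(s)\le w(t)+r^{-2}\int_s^t(2k+2)^2w_{k+1}^\sigma\,\Delta\tau.$$
If $2k+2\le r\xi$, the integrand is at most $(r\xi)^2w^\sigma$. Otherwise it is at most $(r\xi)^2e^{-r\xi}$, because $x^2e^{-x}$ decreases for $x\ge2$. Thus $W=\max\{w,e^{-r\xi}\}$ satisfies
$$W(s)\le W(t)+\xi^2\int_s^tW^\sigma\Delta\tau.$$
Lemma 2.1(b) gives (15). ∎

**Theorem 4.1.** ***(Feasibility of the terminal constraint)*** *Let $\mathbb T$ be a compact time scale, and let $K$ be as in Lemma 2.3(a).*

*(a) If $\Lambda(\mathbb T)>2K$, every $y_0\in H$ can be steered to zero with $\|u(t)\|\le C\|y_0\|$.*

*(b) If $\Lambda(\mathbb T)<\delta/(4e)$, no integrable control steers a nonzero multiple of $\phi_1$ to zero.*

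*(c) In each dimension $N$, the following are equivalent:*

- *(i) $\Lambda(\mathbb T)=\infty$;*
- *(ii) system (2) is null controllable for all $\Omega$ and $\omega$;*
- *(iii) for all $\Omega$ and $\omega$, Problem (Q) has a solution for every $y_0$ in some neighborhood of $0$;*
- *(iv) for every $\varepsilon>0$, the equation $z^\Delta=\varepsilon z\log^2z$ has no solution on $\mathbb T$ for some $z(a)\ge e$.*

**Proof:** Part (a) follows from Lemmas 4.1 and 4.2.

(b) Suppose that $\phi_1$ is steered to zero. Take $0<\kappa<r<\delta/(2e)$ and $w$ from Lemma 4.3, and let $b^*>a$ be the first zero of $w$. If $b^*$ were left-scattered, (15) would give
$$w(\rho(b^*))\le(1+(b-a)\xi^2)e^{-r\xi}\to0\qquad(\xi\to\infty),$$
which is impossible. So $b^*$ is left-dense, and $z=1/w$ is unbounded on $[a,b^*)_{\mathbb T}$.

We check (9) for $g(\xi)=\xi^2$. Let $\xi=2^j\ge2/r$ be so large that $(1+(b-a)\xi^2)e^{-r\xi}<e^{-\kappa\xi}$. Suppose that $w\ge e^{-\kappa\xi}$ on $[s,t)_{\mathbb T}$, where $s<t$. Then $w(t)>e^{-r\xi}$: use continuity if $t$ is left-dense, and (15) between $\rho(t)$ and $t$ otherwise. So (15) reduces to (9).

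Lemma 3.1 now gives $\Lambda(\mathbb T)\ge\kappa/2$. Letting $\kappa\to\delta/(2e)$ proves (b).

(c) By (a), (i) implies (ii). It also shows that the feasible controls of (Q) form a nonempty set when $\|y_0\|\le1/C$. This set is bounded, closed and convex in $L^2_{\mathbb T}(H)$, and the cost is continuous and convex. So (iii) holds.

If $\Lambda(\mathbb T)<\infty$, choose $\Omega$ and $\omega$ with $\delta>4e\Lambda(\mathbb T)$. By (b), both (ii) and (iii) fail.

Finally, after a shift of the index by $n$, a $(4^{-n}\xi^2,L)$-chain is the same as a $(\xi^2,2^nL)$-chain. Thus (i) provides an $(\varepsilon\xi^2,1)$-chain for every $\varepsilon>0$, and Lemma 3.2 gives (iv). Conversely, (iv) and Lemma 3.2 give $\Lambda(\mathbb T)\ge2^n/3$ for every $n$. ∎

For target sets with nonempty interior the threshold is different.

**Theorem 4.2.** ***(Approximate controllability)*** *Let $\delta>0$ and $y_0\in H$. The states $y(b)$ reached with $u\in L^2_{\mathbb T}(H)$ are dense in $H$ if and only if*
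$$|\mathbb T|>0\qquad\text{or}\qquad\sum_{t\in\mathbb T}\sqrt{\mu(t)}=\infty. \tag{18}$$

**Proof:** By (12), density fails exactly when some adjoint state with $q\ne0$ has $\chi_\omega\varphi=0$ $\Delta$-a.e.

Assume (18), and let $\chi_\omega\varphi=0$ $\Delta$-a.e. Every neighborhood of $a$ has positive $\Delta$-measure, so $\chi_\omega\varphi(a)=0$. If $|\mathbb T|>0$, put $\mu_k=|\mathbb T|/k$. Otherwise let $\mu_k$ be the gap lengths in nonincreasing order. In both cases $\sum\sqrt{\mu_k}=\infty$, and (3) gives $\mu_1\cdots\mu_k\lambda^k\le e_\lambda(b,a)$.

For $\psi\in C_c^\infty(\omega)$, put $F(s)=\langle\cos(s\sqrt A)\varphi(a),\psi\rangle$. Then
$$|F^{(k)}|\le\|q\|\|\psi\|(\mu_1\cdots\mu_k)^{-1/2}.$$
The function $F$ is even, and $F^{(2k)}(0)=(-1)^k\langle\varphi(a),A^k\psi\rangle=0$. By Lemma 2.3(b), $F=0$.

Since $F$ is an absolutely convergent cosine series, all its coefficients vanish. So the projection of $q$ on each eigenspace vanishes on $\omega$. Eigenfunctions are analytic and $\Omega$ is connected, so $q=0$.

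Now let (18) fail, and let $(\mu_k)$ be the finite or infinite sequence of gap lengths. We use the classical infinite convolution [18, Section 1.3]. Take a probability density $\eta\in C_c^\infty(\mathbb R^N)$ with $|\hat\eta(\zeta)|\le(1+2|\zeta|^2)^{-1}$. A sufficiently wide dilation of any smooth compactly supported density will do. Take also a probability density $\psi_0\in C_c^\infty(\Omega\setminus\overline\omega)$, and define
$$\hat\psi(\zeta)=\hat\psi_0(\zeta)\prod_{k>n}\hat\eta(\sqrt{\mu_k}\,\zeta).$$
Since $\sum\sqrt{\mu_k}<\infty$, for large $n$ the function $\psi$ is a probability density in $C_c^\infty(\Omega\setminus\overline\omega)$. Moreover, $e_{2|\zeta|^2}(b,a)\hat\psi(\zeta)$ is bounded by a polynomial times $|\hat\psi_0|$, so it lies in $L^2$.

Write $e_\lambda(t,a)=\sum_kh_k(t)\lambda^k$, where $0\le h_k(t)\le h_k(b)$ by (3). Plancherel's theorem gives $h_k(b)\|A^k\psi\|\le C2^{-k}$. Therefore
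$$\varphi(t)=\sum_kh_k(t)A^k\psi$$
converges in $H$ and vanishes on $\omega$. Comparing eigenfunction coefficients shows that $\varphi(t)=E(b,t)\varphi(b)$. Since $\varphi(a)=\psi\ne0$, density fails. ∎

The distance $\delta$ in Theorem 4.1(b) reflects a real restriction. On the following time scale the control has a finite, positive range.

**Theorem 4.3.** ***(An exact critical distance)*** *Let $\tau_n=\sum_{j=1}^nj^{-2}$, $\mathbb T=\{\tau_n:n\ge0\}\cup\{\pi^2/6\}$ and $\delta_*=2\log(1+\sqrt2)$.*

*(a) In any dimension, if $\delta>\delta_*$, no integrable control steers $\phi_1$ to zero.*

*(b) If $\Omega=(0,R)$, $\omega=(\delta,R)$ and $0<\delta<\min\{R,\delta_*\}$, every $y_0$ can be steered to zero with $\|u(t)\|\le C\|y_0\|$.*

**Proof:** Put $P_n(\lambda)=e_\lambda(\tau_n,0)=\prod_{j\le n}(1+\lambda/j^2)$. Then $|P_n(\zeta^2)|\le e^{\pi|\zeta|}$ for complex $\zeta$. For $x>0$, discarding the factors of modulus at most one gives
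$$|P_n(-x^2)|\le\prod_{j\le x/\sqrt2}\Big(\frac{x^2}{j^2}-1\Big)\le\exp\int_0^{x/\sqrt2}\log\Big(\frac{x^2}{s^2}-1\Big)ds=e^{\delta_*x}. \tag{19}$$

(a) Suppose that $y_0=\phi_1$ and $y(b)=0$, and put $\alpha=\sqrt{\lambda_1}$. Choose $\delta_1\in(\delta_*,\delta)$ with $\sin\alpha\delta_1\ne0$, and a $\delta_1$-test function $\psi$. The function $Y(t,s)=\langle y(t),\cos(s\sqrt A)\psi\rangle$ is even in $s$ and has bounded $s$-derivatives. By (11) and (13),
$$Y^\Delta=Y_{ss}^\sigma\quad(|s|\le\delta_1),\qquad Y(0,s)=c\cos\alpha s,\qquad c=\langle\phi_1,\psi\rangle>0.$$

Let $\zeta_k=k\pi/\delta_1$, $Y_k(t)=\int_0^{\delta_1}Y(t,s)\cos(\zeta_ks)\,ds$ and $h(t)=Y_s(\sigma(t),\delta_1)$. Integration by parts gives
$$Y_k^\Delta+\zeta_k^2Y_k^\sigma=(-1)^kh,\qquad(\zeta_k^2-\alpha^2)Y_k(0)=-(-1)^kc\alpha\sin\alpha\delta_1.$$
Put $F(\zeta)=\sum_{n\ge0}(n+1)^{-2}h(\tau_n)P_n(\zeta^2)$. By variation of constants, $Y_k(b)=0$ means that $F(\zeta_k)=-(-1)^kY_k(0)$. So the entire function
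$$(\zeta^2-\alpha^2)F(\zeta)-c\alpha\sin\alpha\delta_1$$
vanishes at every $\zeta_k$. It has exponential type, and by (19) it is $O((1+|\zeta|^2)e^{\delta_*|\zeta|})$ on the imaginary axis. By Lemma 2.3(c) it is zero. Its value at $\zeta=\alpha$ is not zero, a contradiction.

(b) The hypergeometric identity [20, 15.1.16] can be written as
$$\frac{\sin s\zeta}{\zeta}=\sinh s\sum_{n\ge0}\frac{n!}{(3/2)_n}\Big(-\sinh^2\frac s2\Big)^nP_n(\zeta^2)\qquad(|s|<\delta_*).$$
Here $(3/2)_n$ is the rising factorial, and $\sinh(\delta_*/2)=1$. Differentiating in $s$ gives $\cos s\zeta=\sum c_n(s)P_n(\zeta^2)$, with $|c_n(s)|\le C\theta^n$ on $[0,\delta]$ for some $\theta<1$.

Let $q$ be a finite sum of eigenfunctions, and put $v=\varphi(0)$ and $V(s)=\cos(s\sqrt A)v$. Since $\varphi(\tau_n)=P_n(A)v$ and $\mu(\tau_n)=(n+1)^{-2}$,
$$B:=\sup_{0\le s\le\delta}\|\chi_\omega V(s)\|\le C\sum_n\theta^n\|\chi_\omega\varphi(\tau_n)\|\le C'\int_a^b\|\chi_\omega\varphi\|\,\Delta t.$$

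It remains to bound $\|v\|$ by $B$. Extend $v$ to an odd $2R$-periodic function. D'Alembert's formula gives
$$v(x-s)-v(x-s+2\epsilon)=2V(s,x)-2V(s-\epsilon,x+\epsilon).$$
Fix an integer $n_0$ such that $\epsilon=\delta/(2n_0)\le(R-\delta)/3$, and let $J=(\delta,\delta+2\epsilon)$. Taking $x\in J$ and $s=2k\epsilon$ for $1\le k\le n_0$, we get
$$\|v\|_{L^2(J-2k\epsilon)}\le\|v\|_{L^2(J-2(k-1)\epsilon)}+4B.$$
These translates cover $(0,\delta)$ up to finitely many points, and $\|\chi_\omega v\|\le B$. Hence $\|v\|\le C''B$. By density (14) holds for all $q$, and Lemma 4.1 applies. ∎

**Example 4.1.** ***(Cantor time scales)*** Let $\mathbb T$ be $d$-regular. By Lemma 2.2, $\Lambda(\mathbb T)=\infty$ if $d>1/2$, and $\Lambda(\mathbb T)=0$ if $d\le1/2$. Moreover,
$$\pi\sum_t\sqrt{\mu(t)}=\int_0^\infty\xi^{-2}\log e_{\xi^2}(b,a)\,d\xi,$$
so (6) and (7) show that (18) holds exactly when $d\ge1/2$. For every $\Omega$ and $\omega$ with $\delta>0$ we obtain:

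| Dimension | Approximately controllable | Null controllable |
|---|---|---|
| $d<1/2$ | no | no |
| $d=1/2$ | yes | no |
| $d>1/2$ | yes | yes |

The middle-half Cantor set belongs to the second row and the middle-thirds set to the third. By Frostman's lemma and the last sentence of Lemma 2.2, the third row also holds on every compact time scale of Hausdorff dimension greater than $1/2$.

**Example 4.2.** ***(The order of the gaps matters)*** Let $1<\gamma<2$, and let $\mathbb T$ be the closure of the points $s_n=\sum_{k\le n}k^{-\gamma}$, $n\ge0$. For a positive integer $M$, put $t_j=s_{M2^j}$. For large $j$, each of the $M2^j$ gaps in $[t_j,t_{j+1}]$ is longer than $4^{-j}$. So $(t_j)$ is a $(\xi^2,M\log2)$-chain, and $\Lambda(\mathbb T)=\infty$.

The reflection $-\mathbb T$ has the same gap lengths and the same operator $E(b,a)$. It contains no strictly increasing infinite sequence, so its index is $0$. Thus, whenever $\delta>0$, system (2) is null controllable on $\mathbb T$ but only approximately controllable on $-\mathbb T$.

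## 5. Conclusion

The linear growth hypothesis for global solutions in [3] can be relaxed to [HG] exactly when the time scale contains none of the corresponding chains. The same chains decide whether the linear diffusive system can meet a zero terminal constraint. On each compact time scale exactly one of two things happens: either $z^\Delta=\varepsilon z\log^2z$ is globally solvable for some $\varepsilon>0$ and all $z(a)\ge e$, or Problem (Q) is solvable for small data in every geometry.

When $0<\Lambda(\mathbb T)<\infty$, Theorem 4.1 leaves a range of geometries undecided. We have also not treated the endpoint $\delta=\delta_*$ in Theorem 4.3, or nonlinear terms in (2).

## REFERENCES

[1] S. Hilger, Analysis on measure chains – a unified approach to continuous and discrete calculus, *Results Math.*, vol.18, pp.18-56, 1990.

[2] M. Bohner and A. Peterson, *Dynamic Equations on Time Scales*, Birkhäuser, 2001.

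[3] Z. Zhan, W. Wei, Y. Li and H. Xu, Existence for calculus of variations and optimal control problems on time scales, *Int. J. Innov. Comput. Inf. Control*, vol.8, no.5(B), pp.3793-3808, 2012.

[4] A. Wintner, The non-local existence problem of ordinary differential equations, *Amer. J. Math.*, vol.67, pp.277-284, 1945.

[5] L. Bourdin and E. Trélat, General Cauchy–Lipschitz theory for Δ-Cauchy problems with Carathéodory dynamics on time scales, *J. Difference Equ. Appl.*, vol.20, pp.526-547, 2014.

[6] G. Lebeau and L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations*, vol.20, pp.335-356, 1995.

[7] A. V. Fursikov and O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Seoul National University, 1996.

[8] C. Zheng, Controllability of the time discrete heat equation, *Asymptot. Anal.*, vol.59, pp.139-177, 2008.

[9] S. Ervedoza and J. Valein, On the observability of abstract time-discrete linear parabolic equations, *Rev. Mat. Complut.*, vol.23, pp.163-190, 2010.

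[10] Q. Lü and Y. Wang, From continuous to fully discrete Carleman estimates: A transfer principle for parabolic schemes, arXiv:2610.02983, 2026.

[11] J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, *J. Eur. Math. Soc.*, vol.16, pp.2433-2475, 2014; arXiv:1202.4876.

[12] G. Wang, D. Yang and Y. Zhang, Time optimal sampled-data controls for heat equations, arXiv:1701.06116, 2017.

[13] T. Cuchta and R. A. C. Ferreira, The heat equation on time scales, *Opuscula Math.*, vol.43, no.4, pp.475-491, 2023.

[14] M. Bohner, C. Duque, H. Leiva and Z. Sivoli, A lemma on $C_0$-semigroups on time scales and approximate controllability of the heat dynamic equation, *Quaest. Math.*, 2024.

[15] L. Miller, A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups, *Discrete Contin. Dyn. Syst. Ser. B*, vol.14, pp.1465-1485, 2010.

[16] J. Cheeger, M. Gromov and M. Taylor, Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds, *J. Differential Geom.*, vol.17, pp.15-53, 1982.

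[17] S. Ervedoza and E. Zuazua, Sharp observability estimates for heat equations, *Arch. Ration. Mech. Anal.*, vol.202, pp.975-1017, 2011.

[18] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[19] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[20] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*, National Bureau of Standards, 1964.
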